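# A short proof of the verification theorem for delayed reinsurance and investment under random risk aversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kang, Gou and Huang gave a verification theorem for an insurer who maximizes an expected certainty equivalent in a market with delay and constant elasticity of variance (CEV). This paper gives a shorter proof. A martingale argument removes two of the three terms of the pseudo HJB equation, and the passage to the limit over the random risk aversion follows from the sign of a Jensen gap and Fatou's lemma. Utilities are taken to be concave and twice continuously differentiable. For the equilibrium property we assume two regularity properties of the averaged certainty equivalent, which the original paper uses without listing them as hypotheses: differentiation under the integral sign, and a first-order expansion, needed here only as an inequality. We verify both properties in the exponential and power cases solved there, and recover those equilibria with shorter proofs.

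**Keywords**: Reinsurance and investment; delay; random risk aversion; time-inconsistency; verification theorem.

**AMS Subject Classification:** 91B30, 93E20, 91G10.

## 1 Introduction

An insurer must decide how much claim risk to retain and how much wealth to invest. When the objective is a nonlinear function of expectations, a plan that is optimal today need not remain so, and one looks for an equilibrium instead. Björk and Murgoci [2] and Björk et al. [1] described such equilibria by an extended Hamilton-Jacobi-Bellman (HJB) system.

Past performance can also affect present wealth. Elsanosi et al. [7] and Chang et al. [3] found delayed control problems that reduce to finite dimensions, and Shen and Zeng [17] brought this structure to reinsurance.

Risk aversion itself may be uncertain. Desmettre and Steffensen [6] proposed averaging certainty equivalents over its distribution, and Kang et al. [11] applied this criterion to an insurer. Kang, Gou and Huang [10] then combined it with delay. Their central result, [10, Theorem 3.1], says that a smooth solution of a pseudo HJB system yields an equilibrium. All their explicit solutions rest on it.

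We know of two routes to theorems of this kind. The proof in [10] follows [2, 6], as does the recent one of Liu et al. [15]. It derives a recursion for the perturbed reward, makes four first-order expansions and recombines them. The last expansion integrates an $o(\varepsilon)$ term over the risk aversion without a uniform bound. The other route conditions at the end of the perturbation and differentiates directly. It is used for related objectives by He and Jiang [9], Liang et al. [14], Guan et al. [8] and Chen et al. [4], under growth or uniform integrability conditions on the auxiliary functions.

Our proof has three steps. Firstly, the candidate value $U$ equals the averaged certainty equivalent $H$, so both cancel from the pseudo HJB equation. Secondly, one conditioning, taken from the direct route, replaces the recursion. Finally, the perturbed reward is an expectation of $H$ minus an average of Jensen gaps. These gaps are nonnegative, so they can be localized and passed through Fatou's lemma without any domination. The gap already occurs as the correction term in [2], and Fatou's lemma with a varying majorant is classical (Pratt [16]). We have not seen the sign of the gap used for verification before.

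The scope of the result needs one comment. The paper [10] differentiates $H$ under the integral sign and expands the expectation of $H$ to first order, without justifying either step. We state these properties as $(R1)$ and $(R2)$ and prove simple sufficient conditions for them. We do not derive them from the integrability condition $(A1)$ of [10] alone. Remark 3.1 gives the exact comparison.

The contributions are as follows: (i) the verification theorem is proved for a general distribution of risk aversion under $(R1)$ and $(R2)$, with no recursion and no estimate uniform in the risk aversion; (ii) $(A1)$ is needed only along the candidate strategy, which is where [10] checks it; (iii) the explicit equilibria of [10] follow briefly, and in the CEV case the sign condition and the parameter inequality imposed there are removed.

Section 2 recalls the model and Section 3 states the theorem. Sections 4 and 5 treat the explicit cases, and Section 6 concludes. The proofs are in the Appendices; the verification theorem uses only Appendices A–C.

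## 2 Model setup

Let $W_1,W_2$ be independent Brownian motions on a filtered probability space satisfying the usual conditions, and let $T>0$. The letter $K$ denotes a finite constant that may change from line to line. The model is that of [10].

### 2.1 Surplus process

With retention level $q\ge0$, the surplus has increments $a(\eta+\eta_2q)\,ds+bq\,dW_1$, where $a,b,\eta_2>0$ and $\eta\le0$.

### 2.2 Financial market

The interest rate is $r>0$, and the stock price $S_1>0$ satisfies
$$dS_1=\mu S_1\,ds+\sigma S_1^{\delta+1}\,dW_2,\qquad \mu>r,\quad \sigma>0,\quad \delta\ge0 .$$
Put $\zeta=S_1^{-2\delta}$. Then
$$d\zeta=\big(\delta(2\delta+1)\sigma^2-2\delta\mu\zeta\big)ds-2\delta\sigma\sqrt\zeta\,dW_2. \tag{2.1}$$
For some $c_0>0$,
$$\sup_{s\le T}\mathbb E\,e^{c_0\zeta(s)}<\infty. \tag{2.2}$$
This is trivial if $\delta=0$. Otherwise take $c_0=\mu/(\delta\sigma^2)$. By Itô's formula, $e^{c_0\zeta(s)-(2\delta+1)\mu s}$ is a positive local martingale, hence a supermartingale.

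### 2.3 Wealth process with delay

Let $\pi$ be the fraction and $\theta=\pi X$ the amount of wealth held in the stock. Fix $h>0$ and $\alpha,\beta,B,C\ge0$, and put $A=r-B-C$. The wealth satisfies
$$dX=\big[AX+BM_1+CM_2+(\mu-r)\theta+a\eta+a\eta_2q\big]ds+bq\,dW_1+\theta\sigma S_1^\delta\,dW_2, \tag{2.3}$$
where $M_1(s)=\int_{-h}^0e^{\alpha v}X(s+v)\,dv$ and $M_2(s)=X(s-h)$. Thus
$$dM_1=(X-\alpha M_1-e^{-\alpha h}M_2)\,ds. \tag{2.4}$$
Write $N=X+\beta M_1$ and $Z(s)=(s,X(s),S_1(s),M_1(s))$. A superscript indicates the strategy.

An *initial datum* consists of a time $t<T$, a price $s_1>0$ and a continuous history of $X$ on $[t-h,t]$. It determines $z=(t,x,s_1,m_1)=Z(t)$, $m_2=M_2(t)$ and $w=x+\beta m_1$. Expectations refer to the given datum.

Either $(q,\pi)$ or $(q,\theta)$ may serve as the control $u$. The choices differ only at $x=0$, and Section 3 holds for both. Sections 4 and 5 use $\theta$, since the equilibrium fractions have a pole at $x=0$.

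## 3 Problem formulation and verification theorem

Let $I$ be $\mathbb R$ or $(0,\infty)$, and let the risk aversion $\gamma>0$ have distribution $\Gamma$. Each utility $\varphi^\gamma:I\to\mathbb R$ is concave and $C^2$, with positive derivative. Its inverse $\rho^\gamma$ is therefore convex and $C^2$, and we put $\iota^\gamma=(\rho^\gamma)'$. Families indexed by $\gamma$ are jointly measurable, and $\Gamma$-integrals in hypotheses converge absolutely. The reward is
$$J^u=\int\rho^\gamma(y^{u,\gamma})\,d\Gamma(\gamma),\qquad y^{u,\gamma}=\mathbb E\,\varphi^\gamma(N^u(T)). \tag{3.1}$$
Let $\mathcal D$ be the set of $z\in[0,T]\times\mathbb R\times(0,\infty)\times\mathbb R$ with $w\in I$. We consider data with $z\in\mathcal D$. A strategy is a measurable function $u$ of $(z,m_2)\in\mathcal D\times\mathbb R$ with $q\ge0$.

**Definition 3.1.** A strategy $u$ is *admissible for an initial datum* if

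(i) equation (2.3) has a unique strong solution, and $Z^u$ stays in $\mathcal D$;

(ii) $\mathbb E\int_t^T(q^2+\theta^2S_1^{2\delta})\,ds<\infty$;

(iii) $\varphi^\gamma(N^u(T))$ is integrable for $\Gamma$-almost every $\gamma$, and $\int|\rho^\gamma(y^{u,\gamma})|\,d\Gamma<\infty$.

It is *admissible* if this holds for every datum.

**Lemma 3.1.** *Under* (i) *and* (ii), $\sup_{t\le s\le T}\big(|X^u(s)|+|M_1^u(s)|\big)\in L^{3/2}$.

*Proof.* See Appendix A. ∎

**Definition 3.2.** Let $\hat u$ be admissible and fix a datum. Given $u$, let $u_\varepsilon$ equal $u$ on $[t,t+\varepsilon)$ and $\hat u$ afterwards. Call $u$ a *deviation* if it is continuous and $u_\varepsilon$ is admissible for this datum for all small $\varepsilon>0$. The strategy $\hat u$ is an *equilibrium* if
$$\liminf_{\varepsilon\downarrow0}\frac{J^{\hat u}-J^{u_\varepsilon}}{\varepsilon}\ge0$$
for every datum and deviation. Its value function is then $V=J^{\hat u}$.

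The deviations in [10] are the constant pairs $(q,\pi)$. For a deviation $u$ we write $Z_\varepsilon=Z^u(t+\varepsilon)$.

Define
$$\begin{aligned}\mathcal A^u\phi={}&\phi_t+\big[Ax+Bm_1+Cm_2+(\mu-r)\theta+a\eta+a\eta_2q\big]\phi_x+\mu s_1\phi_{s_1}+(x-\alpha m_1-e^{-\alpha h}m_2)\phi_{m_1}\\&+\tfrac12(b^2q^2+\theta^2\sigma^2s_1^{2\delta})\phi_{xx}+\theta\sigma^2s_1^{2\delta+1}\phi_{xs_1}+\tfrac12\sigma^2s_1^{2\delta+2}\phi_{s_1s_1},\end{aligned}$$
and let $C^{1,2,2,1}(\mathcal D)$ be the class of functions for which these derivatives are continuous. We suppress the argument $m_2$ of $\mathcal A^u\phi$. Since $M_1$ has finite variation by (2.4), the ordinary Itô formula gives
$$d\phi(Z^u)=\mathcal A^u\phi\,ds+bq\phi_x\,dW_1+\sigma S_1^\delta(\theta\phi_x+S_1\phi_{s_1})\,dW_2. \tag{3.2}$$
The integrability condition of [10] on $\phi$ is the following.

- $(A1)$ Along $Z^u$, for every datum, $\mathcal A^u\phi\in L^1(ds\otimes d\mathbb P)$, and $bq\phi_x$, $\theta\sigma S_1^\delta\phi_x$, $\sigma S_1^{\delta+1}\phi_{s_1}\in L^2(ds\otimes d\mathbb P)$.

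A *cutoff* is a smooth function $\chi:\mathcal D\to[0,1]$ with compact support that equals $1$ near the starting point $z$.

**Lemma 3.2.** *For every deviation $u$, cutoff $\chi$ and $\phi\in C^{1,2,2,1}(\mathcal D)$,*
$$\mathbb E\,(\chi\phi)(Z_\varepsilon)=\phi(z)+\varepsilon\mathcal A^u\phi(z)+o(\varepsilon).$$

*Proof.* See Appendix B. ∎

Given functions $Y^\gamma:\mathcal D\to\varphi^\gamma(I)$, put
$$G^\gamma=\rho^\gamma(Y^\gamma),\qquad H=\int G^\gamma\,d\Gamma(\gamma). \tag{3.3}$$
The two regularity properties of $H$ are as follows.

- $(R1)$ $\mathcal A^uH=\int\mathcal A^uG^\gamma\,d\Gamma$.
- $(R2)$ $\mathbb E\,H(Z_\varepsilon)\le H(z)+\varepsilon\mathcal A^uH(z)+o(\varepsilon)$ for every datum and deviation.

**Theorem 3.1.** *Let $U,Y^\gamma,H\in C^{1,2,2,1}(\mathcal D)$, with $H$ given by* (3.3). *Suppose that, on $\mathcal D\times\mathbb R$ and for all $\gamma$,*
$$\sup_u\Big\{\mathcal A^uU-\mathcal A^uH+\int\iota^\gamma(Y^\gamma)\mathcal A^uY^\gamma\,d\Gamma\Big\}=0,\qquad \mathcal A^{\hat u}Y^\gamma=0, \tag{3.4}$$
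*where the admissible strategy $\hat u$ attains the supremum. Suppose also that $U=w$ and $Y^\gamma=\varphi^\gamma(w)$ at time $T$, and that $U,Y^\gamma,H$ satisfy $(A1)$ for $u=\hat u$.*

(a) *Then $y^{\hat u,\gamma}=Y^\gamma$ and $J^{\hat u}=U=H$. Moreover,*
$$\int\iota^\gamma(Y^\gamma)\mathcal A^uY^\gamma\,d\Gamma\le0 \tag{3.5}$$
*for every control value, and every deviation satisfies*
$$J^{u_\varepsilon}=\int\rho^\gamma\big(\mathbb E\,Y^\gamma(Z_\varepsilon)\big)\,d\Gamma. \tag{3.6}$$

(b) *Under $(R1)$ and $(R2)$, $\hat u$ is an equilibrium and $V=U$.*

*Proof.* See Appendix C. ∎

**Remark 3.1.** Property $(R1)$ is the content of equation (4.12) of [10]. Property $(R2)$, with equality, is the second expansion asserted in Step 3 of its Appendix C. Neither is derived there from $(A1)$, which bounds only time integrals, and we do not claim that $(A1)$ implies them. Our proof dispenses with the other three expansions of that step.

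The fourth of these says that the right side of (3.6) has, at $\varepsilon=0$, the derivative on the left side of (3.5). If this is granted, as in [10], then the equilibrium property is immediate from part (a), whose proof uses neither concavity nor $(R1)$ and $(R2)$. Thus part (a) already gives everything that the argument of [10] gives. Part (b) supplies the missing passage to the limit in $\gamma$.

**Remark 3.2.** Condition $(A1)$ serves only to make $Y^\gamma(Z^{\hat u})$ and $(U-H)(Z^{\hat u})$ martingales. In applications we therefore take $U=H$ and check the martingale property of $Y^\gamma(Z^{\hat u})$ instead. System (3.4) then amounts to (3.5) and $\mathcal A^{\hat u}Y^\gamma=0$.

**Proposition 3.1.** *Let $Y^\gamma,H\in C^{1,2,2,1}(\mathcal D)$. Property $(R1)$ holds if $\Gamma$ has finite support. Property $(R2)$ holds if, for each datum and deviation, $H^+(Z_\varepsilon)$ is bounded in some $L^p$, $p>1$, as $\varepsilon\downarrow0$. In particular, $(R2)$ holds if*
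$$H\le K(1+|x|+|m_1|+s_1^{-2\delta}). \tag{3.7}$$

*Proof.* See Appendix D. ∎

## 4 Equilibrium strategies under the CEV model

From now on we impose the structural condition of [10]:

- $(A2)$ $C=\beta e^{-\alpha h}$ and $Be^{-\alpha h}=(\alpha+A+\beta)C$.

Put $k=A+\beta$, $\bar\gamma=\int\gamma\,d\Gamma$, and
$$\kappa=(\kappa_1,\kappa_2)=\Big(\frac{a\eta_2}{b},\frac{\mu-r}{\sigma}\Big),\qquad v=(v_1,v_2)=(bq,\theta\sigma s_1^\delta).$$
By (2.3), (2.4) and $(A2)$,
$$dN=\big(kN+a\eta+\kappa_1v_1+\kappa_2\sqrt\zeta\,v_2\big)ds+v_1\,dW_1+v_2\,dW_2. \tag{4.1}$$

For the exponential utility $\varphi^\gamma(w)=-e^{-\gamma w}/\gamma$, consider the Riccati system
$$\dot f^\gamma=2\delta\mu f^\gamma-\kappa_2\lambda+\frac\gamma2(\lambda-2\delta\sigma f^\gamma)^2,\quad f^\gamma(T)=0,\qquad \lambda=\frac1{\bar\gamma}\Big(\kappa_2+2\delta\sigma\int\gamma f^\gamma\,d\Gamma\Big). \tag{4.2}$$
This is the system for $\widehat g_6^\gamma=-\gamma f^\gamma$ in [10, Section 4]. Given a solution, set
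$$G^\gamma=e^{k(T-t)}w+f^\gamma(t)s_1^{-2\delta}+\int_t^T\Big[a\eta e^{k(T-s)}+\frac{\kappa_1^2}{\bar\gamma}-\frac{\gamma\kappa_1^2}{2\bar\gamma^2}+\delta(2\delta+1)\sigma^2f^\gamma(s)\Big]ds. \tag{4.3}$$

**Theorem 4.1.** *Assume exponential utility and $(A2)$. Let $\Gamma$ have finite support, and suppose that* (4.2) *has a solution on $[0,T]$. Then*
$$\hat q=\frac{a\eta_2}{b^2\bar\gamma}e^{-k(T-t)},\qquad\hat\theta=\frac{\lambda(t)}{\sigma s_1^{2\delta}}e^{-k(T-t)} \tag{4.4}$$
*is an equilibrium, and $V=\int G^\gamma d\Gamma$ with $G^\gamma$ given by* (4.3).

*Proof.* See Appendix E. ∎

This is [10, Theorem 4.1] without its sign condition and parameter inequality. For a single risk aversion, $\lambda-2\delta\sigma f^\gamma=\kappa_2/\gamma$, so (4.2) is linear and has a global solution. This gives [10, Theorem 4.2].

## 5 Equilibrium strategies under the geometric Brownian motion

Throughout this section $\delta=0$.

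### 5.1 The exponential utility

**Theorem 5.1.** *Assume exponential utility, $(A2)$ and $\bar\gamma<\infty$. Then* (4.4) *with $\lambda=\kappa_2/\bar\gamma$ is an equilibrium, and*
$$V=e^{k(T-t)}w+a\eta\int_t^Te^{k(T-s)}ds+\frac{|\kappa|^2}{2\bar\gamma}(T-t).$$

*Proof.* See Appendix E. ∎

### 5.2 The power utility

Let $I=(0,\infty)$ and $\varphi^\gamma(w)=w^{1-\gamma}/(1-\gamma)$, and let $\Gamma$ have finite support not containing $1$. We use the scalar reduction of Liang et al. [13] and Cheng et al. [5]:
$$\Phi(y)=\frac{\int\gamma e^{-\gamma y/2}d\Gamma}{\int e^{-\gamma y/2}d\Gamma},\qquad\dot\Lambda=-\frac{|\kappa|^2}{\Phi(\Lambda)^2},\quad\Lambda(T)=0.$$
The function $\Phi$ is smooth and bounded away from zero, so $\Lambda$ exists on $[0,T]$. Put $\varpi=\Phi(\Lambda)$ and
$$G^\gamma=w\exp\Big\{\int_t^T\Big(k+\frac{|\kappa|^2}{\varpi(s)}\Big)ds-\frac\gamma2\Lambda(t)\Big\}. \tag{5.1}$$

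**Theorem 5.2.** *In this setting, assume $(A2)$ and $\eta=0$. Then*
$$\hat q=\frac{a\eta_2w}{b^2\varpi(t)},\qquad\hat\theta=\frac{(\mu-r)w}{\sigma^2\varpi(t)}$$
*is an equilibrium, and $V=\int G^\gamma d\Gamma$ with $G^\gamma$ given by* (5.1).

*Proof.* See Appendix F. ∎

This contains [10, Theorems 5.2 and 5.3], where $G^\gamma/w$ is written $(g^\gamma)^{\gamma/(1-\gamma)}$.

## 6 Conclusions

The verification theorem of [10] follows from a martingale identity, a conditioning and a tangent line. For concave utilities, the passage to the limit requires only $(R1)$ and $(R2)$, and both hold in the explicit cases above. We leave open whether $(A1)$ alone suffices for the equilibrium property.

## Appendices

### A Proof of Lemma 3.1

Let $\mathcal M$ be the stochastic integral in (2.3). Gronwall's inequality, applied pathwise, gives
$$\sup_s\big(|X|+|M_1|\big)\le K\Big(1+\sup_s|\mathcal M|+\int_t^Tq\,ds+\int_t^T|\theta|\,ds\Big).$$
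The two middle terms are in $L^2$ by (ii) and Doob's inequality. The last is at most $(\int\theta^2S_1^{2\delta}ds)^{1/2}(\int\zeta\,ds)^{1/2}$. These factors lie in $L^2$ and $L^6$ by (ii) and (2.2), so their product lies in $L^{3/2}$. ∎

### B Proof of Lemma 3.2

For $s\le t+h$, $M_2(s)$ is part of the initial history and is bounded. Since $\chi$ has compact support and $u$ is continuous, all integrands in (3.2) for $\chi\phi$ are bounded and continuous in $s$. Take expectations over $[t,t+\varepsilon]$ and use bounded convergence, together with $\mathcal A^u(\chi\phi)(z)=\mathcal A^u\phi(z)$. ∎

### C Proof of Theorem 3.1

**Step 1.** By (3.4), $\mathcal A^{\hat u}Y^\gamma=0$ and hence $\mathcal A^{\hat u}(U-H)=0$. By (3.2) and $(A1)$, both $Y^\gamma(Z^{\hat u})$ and $(U-H)(Z^{\hat u})$ are martingales. Their terminal values are $\varphi^\gamma(N^{\hat u}(T))$ and $0$. Every $z\in\mathcal D$ with $t<T$ comes from some datum, so $Y^\gamma=y^{\hat u,\gamma}$ and $U=H=J^{\hat u}$. Cancelling $U$ and $H$ in (3.4) gives (3.5).

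**Step 2.** Fix a datum and a deviation. Given $\mathcal F_{t+\varepsilon}$, the state under $u_\varepsilon$ continues, by uniqueness, as the $\hat u$-solution started from the current price and history. Step 1 therefore gives
$$\mathbb E\big[\varphi^\gamma(N^{u_\varepsilon}(T))\mid\mathcal F_{t+\varepsilon}\big]=Y^\gamma(Z_\varepsilon). \tag{C.1}$$
Taking expectations proves (3.6) and completes (a).

**Step 3.** By (C.1) and Jensen's inequality, $G^\gamma(Z_\varepsilon)\le\mathbb E[N^{u_\varepsilon}(T)\mid\mathcal F_{t+\varepsilon}]$. This bound does not depend on $\gamma$ and is integrable by Lemma 3.1. Tonelli's theorem thus gives $\int\mathbb E\,G^\gamma(Z_\varepsilon)\,d\Gamma=\mathbb E\,H(Z_\varepsilon)$, and (3.6) becomes
$$J^{u_\varepsilon}=\mathbb E\,H(Z_\varepsilon)-\int\Delta_\varepsilon^\gamma\,d\Gamma,\qquad\Delta_\varepsilon^\gamma:=\mathbb E\,G^\gamma(Z_\varepsilon)-\rho^\gamma\big(\mathbb E\,Y^\gamma(Z_\varepsilon)\big)\ge0. \tag{C.2}$$

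Fix $\gamma$ with $Y^\gamma(Z_\varepsilon)$ integrable, and omit $\gamma$ and the argument $Z_\varepsilon$. Choose a cutoff $\chi$ and put $\widetilde{\mathbb E}\phi=\mathbb E[\chi\phi]/\mathbb E\chi$. Let $\ell$ be the tangent to $\rho$ at $\mathbb EY$. Since $\ell$ is affine and $\ell\le\rho$,
$$\Delta_\varepsilon=\mathbb E\big[(\rho-\ell)(Y)\big]\ge\mathbb E\big[\chi\,(\rho-\ell)(Y)\big]=\mathbb E\chi\cdot\big[\widetilde{\mathbb E}G-\ell(\widetilde{\mathbb E}Y)\big]\ge\mathbb E\chi\cdot\big[\widetilde{\mathbb E}G-\rho(\widetilde{\mathbb E}Y)\big].$$
Apply Lemma 3.2 to $1$, $G$ and $Y$. By the chain rule, the last expression equals
$$\varepsilon\big[\mathcal A^uG-\iota(Y)\mathcal A^uY\big](z)+o(\varepsilon).$$
As $\Delta_\varepsilon^\gamma\ge0$, Fatou's lemma applies along any sequence $\varepsilon\downarrow0$. With (3.5) and $(R1)$, it gives
$$\liminf_{\varepsilon\downarrow0}\frac1\varepsilon\int\Delta_\varepsilon^\gamma\,d\Gamma\ge\int\big[\mathcal A^uG^\gamma-\iota^\gamma(Y^\gamma)\mathcal A^uY^\gamma\big](z)\,d\Gamma\ge\mathcal A^uH(z).$$
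Finally, $J^{\hat u}=H(z)$, so (C.2) and $(R2)$ yield
$$\liminf_{\varepsilon\downarrow0}\frac{J^{\hat u}-J^{u_\varepsilon}}\varepsilon\ge\mathcal A^uH(z)-\limsup_{\varepsilon\downarrow0}\frac{\mathbb E\,H(Z_\varepsilon)-H(z)}\varepsilon\ge0.\qquad∎$$

### D Proof of Proposition 3.1

The claim about $(R1)$ is linearity of $\mathcal A^u$.

We show by induction that $\mathbb E(1-\chi)(Z_\varepsilon)=O(\varepsilon^j)$ for every cutoff $\chi$ and every integer $j\ge0$. The case $j=0$ is trivial. Given $\chi$, choose a cutoff $\chi_1$ supported in the interior of $\{\chi=1\}$. Along the path, up to time $t+h$, we have $|\mathcal A^u\chi|\le K(1-\chi_1)$. Hence (3.2) gives
$$\mathbb E(1-\chi)(Z_\varepsilon)\le K\int_0^\varepsilon\mathbb E(1-\chi_1)(Z_s)\,ds,$$
which is the induction step.

By Hölder's inequality,
$$\mathbb E\big[((1-\chi)H)(Z_\varepsilon)\big]\le\|H^+(Z_\varepsilon)\|_p\,\big(\mathbb E(1-\chi)(Z_\varepsilon)\big)^{1-1/p}=o(\varepsilon).$$
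Adding Lemma 3.2 for $\phi=H$ gives $(R2)$. Under (3.7), the required bound holds with $p=3/2$, by (2.2) and Lemma 3.1 applied to one fixed $u_{\varepsilon_0}$. ∎

### E Proof of Theorems 4.1 and 5.1

We follow Remark 3.2, with $Y^\gamma=\varphi^\gamma(G^\gamma)$ and $G^\gamma$ from (4.3). For Theorem 5.1, take
$$\lambda=\frac{\kappa_2}{\bar\gamma},\qquad f^\gamma=\kappa_2^2\Big(\frac1{\bar\gamma}-\frac{\gamma}{2\bar\gamma^2}\Big)(T-t).$$
The terminal conditions hold, and $H$ is smooth and satisfies (3.7), so $(R2)$ holds. Property $(R1)$ holds because either $\Gamma$ has finite support or $G^\gamma$ is affine in $\gamma$.

Put $\nu=e^{k(T-t)}v$ and $\zeta=s_1^{-2\delta}$. The strategy (4.4) corresponds to $\hat\nu=(\kappa_1/\bar\gamma,\lambda\sqrt\zeta)$. By (2.1) and (4.1)–(4.3),
$$\iota^\gamma(Y^\gamma)\mathcal A^uY^\gamma=Q^\gamma(\nu)-Q^\gamma(\hat\nu),$$
where
$$Q^\gamma(\nu)=\kappa_1\nu_1+\kappa_2\sqrt\zeta\,\nu_2-\frac\gamma2\Big[\nu_1^2+\big(\nu_2-2\delta\sigma f^\gamma\sqrt\zeta\big)^2\Big].$$
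Thus $\mathcal A^{\hat u}Y^\gamma=0$. The concave quadratic $\int Q^\gamma d\Gamma$ has zero gradient at $\hat\nu$, which gives (3.5).

By (3.2), $Y^\gamma(Z^{\hat u})$ is a constant multiple of the stochastic exponential of $\int\xi\cdot dW$, where
$$\xi=-\gamma\big(\kappa_1/\bar\gamma,\ (\lambda-2\delta\sigma f^\gamma)\sqrt\zeta\big),\qquad|\xi|^2\le K(1+\zeta).$$
Such an exponential is a martingale if $\mathbb E\exp(\frac12\int|\xi|^2ds)<\infty$ on each interval of a finite partition of $[t,T]$ [12, Corollary 3.5.14]. On an interval of length $l\le2c_0/K$, Jensen's inequality bounds this expectation by $\sup_s\mathbb E\,e^{Kl(1+\zeta(s))/2}$, which is finite by (2.2). This martingale property of square-root models is known; compare [18, Lemma 4.3].

It remains to check admissibility. Under (4.4), equations (2.3) and (2.4) are linear and can be solved uniquely on successive intervals of length $h$, which gives (i). Condition (ii) follows from $\hat q^2+\hat\theta^2S_1^{2\delta}\le K(1+\zeta)$. The martingale property gives $\rho^\gamma(y^{\hat u,\gamma})=G^\gamma$, and hence (iii). Theorem 3.1 now applies. ∎

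### F Proof of Theorem 5.2

Take $Y^\gamma=\varphi^\gamma(G^\gamma)$ with $G^\gamma$ from (5.1). The terminal conditions hold, and Proposition 3.1 gives $(R1)$ and $(R2)$. With $Q^\gamma(\nu)=\kappa\cdot\nu-\frac\gamma2|\nu|^2$, equation (4.1) gives
$$\iota^\gamma(Y^\gamma)\mathcal A^uY^\gamma=G^\gamma\big[Q^\gamma(v/w)-Q^\gamma(\kappa/\varpi)\big].$$
This vanishes at $\hat u$, for which $v=w\kappa/\varpi$. Since $\int\gamma G^\gamma d\Gamma/\int G^\gamma d\Gamma=\varpi$, the quadratic $\int G^\gamma Q^\gamma(\nu)\,d\Gamma$ is maximal at $\nu=\kappa/\varpi$. This gives (3.5).

Under $\hat u$, equations (2.3) and (2.4) are again linear and uniquely solvable. By (4.1), $N$ is a geometric Brownian motion with bounded deterministic coefficients. It is therefore positive, with moments of every real order bounded on $[t,T]$. Hence $\hat u$ is admissible and $Y^\gamma(Z^{\hat u})$ is a martingale. Theorem 3.1 and Remark 3.2 complete the proof. ∎
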